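# The Complexity of Optimizing Convex Control Lyapunov Functions for a Fixed Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex generalized control Lyapunov function certifies a bound on the worst-case average cost of a system. This paper studies how hard it is to optimize this bound when the plant is fixed and only a Lipschitz stage cost, convex in the control, varies. Take any polynomial plant with $n$ states, controllable steady states, polytopic constraints that some continuous feedback satisfies strictly, and an additive disturbance polytope with more than one point. We prove that computing the best bound to accuracy $\epsilon$ is NP-hard and, under the Exponential Time Hypothesis, needs time $\exp(\epsilon^{-n/2+o(1)})$. Exhaustive search attains this exponent when the certificate has a prescribed Lipschitz bound. For undisturbed, fully actuated, control-affine plants we prove a dichotomy: either the best bound is always a steady-state cost, or the same lower bounds hold. For a weakly actuated logistic map, the problem is NP-hard even with convex costs.

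**Keywords:** Nonlinear Control Systems, Robust Control, Control Lyapunov Functions, Computational Complexity

## 1. Introduction

Control Lyapunov functions (CLFs) reduce feedback design to the search for a function that satisfies a dissipation inequality (Artstein, 1983). Convex CLFs are attractive because, for linear systems with convex costs, this inequality can be checked at the vertices of a polyhedral epigraph. Houska et al. (2025) used this fact to compute CLFs by convex programming. Houska et al. (2026) showed that suitable polyhedral templates reach any prescribed accuracy.

Villanueva et al. (2025) carried the approach over to uncertain nonlinear systems with Lipschitz, possibly nonconvex, stage costs. They replace the min–max Bellman equation by an inequality for a convex function and a scalar drift, which bounds the average cost. The drift is then minimized by nonlinear programming. A related construction for tube MPC appears in Badalamenti et al. (2026). The motivation for such restrictions is computational. This raises the question of which plants allow the best convex certificate to be found efficiently.

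Existing complexity results do not answer this question; see Blondel and Tsitsiklis (2000) for a survey. The NP-hardness theorems of Ahmadi et al. (2013) and the coNP-completeness of invariance verification (Villanueva and Houska, 2026) encode a hard problem in a specially built system of growing dimension. They give no information about a given plant. In a fixed dimension, grids have polynomial size, and abstraction methods for average costs (Rungger et al., 2016) lead to finite games that are solvable in pseudo-polynomial time (Zwick and Paterson, 1996).

The closest geometric precedent is the NP-hardness of finding a convex polygon whose boundary meets given planar objects (Arkin et al., 2014; Schlipf, 2012), where the shape of a convex curve stores a truth assignment. We use the same principle for convex functions. We also use the permutation networks of Beneš (1965), a standard tool for reductions of nearly linear size (Polishchuk and Spielman, 1994), and the approximation argument of Dudley (1974).

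### Contributions

We consider polynomial plants with polytopic data that admit a strictly admissible feedback and have controllable steady states. Stage costs are Lipschitz and convex in the control.

1. **Every such plant with a nontrivial disturbance is hard** (Theorem 1). This includes stable, scalar, and single-input plants. Under a Lipschitz bound, an $\epsilon$-optimal convex CLF needs only $O(\epsilon^{-n/2})$ affine pieces. Under the Exponential Time Hypothesis, finding it takes time essentially exponential in this number, so exhaustive search has the optimal exponent.
2. **Undisturbed, fully actuated, control-affine plants obey a dichotomy** (Theorem 2). If a fixed-point property holds, the optimal drift is given by a steady-state formula. Otherwise, the same lower bounds apply. Under a curvature condition, NP-hardness in this second case persists for jointly convex costs (Corollary 1).

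The main difficulty is that the reduction may not alter the plant, while a sufficiently steep convex function can override any penalty placed in the cost. We rule out such functions with a rapidly oscillating feedback. We then route a Boolean formula along the plant's own trajectories.

### Outline

Section 2 defines the optimal drift and proves the upper bound and the steady-state formula. Section 3 develops the reduction and states the main theorems. Section 4 treats three examples, and Section 5 concludes.

### Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbb B(s,\rho)$ is the closed ball with center $s$ and radius $\rho$. The last unit vector of $\mathbb R^n$ is $e_n$.

A *formula* is a 3-SAT instance in which each variable occurs a bounded number of times. Literals may be repeated within a clause. The size $N$ of a formula is its number of variables and clauses. Satisfiability of formulas is NP-hard (Tovey, 1984). Under the Exponential Time Hypothesis (ETH), it cannot be decided in time $2^{o(N)}$; this follows from Impagliazzo et al. (2001), since Tovey's reduction has linear size.

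## 2. Optimal Drift

This section introduces the plant and the design problem, followed by two ways of computing the optimal drift.

### 2.1 Plant Model

The plant is

$$
x^+=f(x,u)+w,\qquad x\in\mathbb X\subset\mathbb R^n,\quad u\in\mathbb U\subset\mathbb R^m,\quad w\in\mathbb W. \tag{1}
$$

Here, $f$ is a polynomial with rational coefficients. The sets $\mathbb X,\mathbb U,\mathbb W$ are polytopes with rational vertices, and $\mathbb X,\mathbb U$ have nonempty interior. By absorbing a vertex of $\mathbb W$ into $f$, we arrange that **$0$ is a vertex of $\mathbb W$**. We write $D$ for the diameter of $\mathbb X$ and $\Lambda$ for a Lipschitz constant of $f$ on $\mathbb X\times\mathbb U$.

A continuous feedback $\mu:\mathbb X\to\mathbb U$ is *admissible* if $f(x,\mu(x))+\mathbb W\subseteq\mathbb X$ for all $x\in\mathbb X$. It is *strictly admissible* if its controls and successors lie in the interiors of $\mathbb U$ and $\mathbb X$. An *equilibrium* of $\mu$ is a point $s\in\mathbb X$ with $f(s,\mu(s))=s$.

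**Assumption 1.** A strictly admissible feedback exists.

**Assumption 2.** The pair $(\partial_xf(s,v),\partial_uf(s,v))$ is controllable at every interior point $(s,v)$ of $\mathbb X\times\mathbb U$ with $f(s,v)=s$.

Assumption 1 is in force throughout the paper.

### 2.2 Convex Control Lyapunov Functions

Let $L:\mathbb X\times\mathbb U\to\mathbb R$ be continuous. Following Villanueva et al. (2025), a continuous convex function $M:\mathbb X\to\mathbb R$, extended by $\infty$ outside $\mathbb X$, is a generalized CLF with drift $d$ if

$$
M(x)+d\ \ge\ \min_{u\in\mathbb U}\max_{w\in\mathbb W}\ L(x,u)+M(f(x,u)+w)\qquad\forall x\in\mathbb X. \tag{2}
$$

We do not require $L$ or $M$ to be non-negative, since adding constants achieves this.

**Definition 1.** For rational $R\ge1$, the *optimal drift* $d_R(L)$ is the infimum of all $d$ for which (2) has an $R$-Lipschitz convex solution. For $d_\infty(L)$, no Lipschitz bound is imposed.

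Evaluating (2) at a minimizer of $M$ gives $d_R(L)\ge\min L$, and $M=0$ gives $d_R(L)\le\max L$. Moreover, $d_R$ is monotone in $L$ and commutes with adding constants. Hence

$$
|d_R(L)-d_R(L')|\le\max|L-L'|. \tag{3}
$$

Also, $d_\infty(tL)=t\,d_\infty(L)$ for $t>0$.

For a fixed plant and fixed $R$, the problem $\mathrm{Drift}_R$ asks for $d_R(L)$ up to an error $\epsilon\le1/2$. Its input consists of $1/\epsilon$, written in unary, and the rational coefficients of a cost

$$
L(x,u)=\max_i\ \{c_i+q_i^\top u-\|x-y_i\|\},\qquad\|q_i\|\le1. \tag{4}
$$

The format (4) is only a convenience. Any $L$ that is convex in $u$ and $1$-Lipschitz in each argument satisfies

$$
L(x,u)=\max_{y\in\mathbb X,\ \|q\|\le1}\Big\{\min_{v\in\mathbb U}\big[L(y,v)-q^\top v\big]+q^\top u-\|x-y\|\Big\}.
$$

Restricting $y,q,v$ to grids gives an $\epsilon$-approximation of the form (4) from polynomially many approximate evaluations of $L$. By (3), the optimal drift changes by at most $\epsilon$.

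**Lemma 1.** For $R<\infty$, $\mathrm{Drift}_R$ can be solved in time $\exp(O(\epsilon^{-n/2}\log(1/\epsilon)))$ times a polynomial in the input size.

*Proof.* Extend an $R$-Lipschitz convex $M$ to a function on $\mathbb R^n$ with the same properties, and normalize $M(0)=0$. Every $z\in\mathbb R^n$ has a unique decomposition $z=x+q$ with $q\in\partial M(x)$. For two such decompositions,

$$
0\le M(x)-M(x')-q'^\top(x-x')\le(q-q')^\top(x-x')\le\tfrac14\|z-z'\|^2.
$$

Let $z'$ range over a $\sqrt\epsilon$-net of $\mathbb X+\mathbb B(0,R)$. It follows that, on $\mathbb X$, the function $M$ is within $\epsilon$ of a maximum of $O(\epsilon^{-n/2})$ affine functions with bounded coefficients and slopes at most $R$. Round these coefficients toward zero to multiples of $\epsilon$. This leaves $(1/\epsilon)^{O(\epsilon^{-n/2})}$ candidates. The least drift of $M$ in (2) changes by at most twice the uniform change in $M$, so the best candidate is $O(\epsilon)$-optimal.

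For a given candidate and a given $d$, condition (2) is a first-order sentence over the reals with a fixed number of variables and bounded degree. Such sentences are decidable in polynomial time (Renegar, 1992). Bisection on $d$ and a constant rescaling of $\epsilon$ complete the proof. ◇

### 2.3 Trackable Steady States

The dichotomy concerns the following plants, which automatically satisfy Assumption 2.

**Assumption 3.** We have $\mathbb W=\{0\}$ and $f(x,u)=g(x)+B(x)u$, where $B(x)$ is square and invertible for all $x\in\mathbb X$.

Define the tracking costs $L_s$ and the set of *trackable* states by

$$
L_s(x,u)=\|x-s\|+\|f(x,u)-s\|,\qquad \Sigma=\{s\in\mathbb X\mid d_\infty(L_s)=0\}.
$$

The set $\Sigma$ depends only on the plant. It is compact by (3), and it may be empty. For $s\in\Sigma$ we have $\min L_s=0$, so there is a unique $v(s)\in\mathbb U$ with $f(s,v(s))=s$.

**Definition 2.** The plant has the *equilibrium property* if every admissible feedback has an equilibrium in $\Sigma$.

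**Lemma 2.** Let Assumption 3 and the equilibrium property hold. Then every continuous $L$ that is convex in $u$ satisfies

$$
d_\infty(L)=\min_{s\in\Sigma}L(s,v(s)). \tag{5}
$$

*Proof.* Let $s\in\Sigma$ and $\delta>0$. The only zero of $L_s$ is $(s,v(s))$. By compactness, $L\le L(s,v(s))+\delta+tL_s$ for some $t>0$. Hence $d_\infty(L)\le L(s,v(s))+\delta$.

Conversely, let $(M,d)$ satisfy (2). For each $x$, move a minimizing control slightly toward the value of a strictly admissible feedback. The new control $u$ has an interior successor and satisfies

$$
L(x,u)+M(f(x,u))<M(x)+d+\delta.
$$

The same control works in a neighborhood of $x$. Since the left side is convex in $u$, a partition of unity gives an admissible feedback that satisfies this inequality everywhere. At an equilibrium $s\in\Sigma$, the inequality reads $L(s,v(s))<d+\delta$. ◇

## 3. Lower Bounds for a Fixed Plant

Throughout this section, Assumptions 1 and 2 hold, and the plant falls under one of two cases:

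- **Case A:** $\mathbb W\ne\{0\}$.
- **Case B:** Assumption 3 holds and the equilibrium property fails.

### 3.1 An A Priori Bound on Convex CLFs

Fix a strictly admissible feedback $\mu_0$. In Case B, we choose it without equilibria in $\Sigma$. This is possible by mixing a feedback that violates Definition 2 with a small multiple of a strictly admissible one. By uniform approximation, we may take $\mu_0$ to be a polynomial with rational coefficients. Write

$$
f_0(x,v)=f(x,\mu_0(x)+v),
$$

and let $Z$ be the set of equilibria of $\mu_0$. Fix $a>0$ such that $\mu_0+v$ is strictly admissible whenever $\|v\|\le3a$. In Case B, we also take $a$ so small that

$$
\chi:=\min_{s\in\mathbb X}\ \max\Big\{d_\infty(L_s),\ \min_{\|v\|\le a}\|f_0(s,v)-s\|\Big\}>0. \tag{6}
$$

This is possible because $\Sigma$ is compact and disjoint from $Z$, and both terms are continuous in $s$.

**Lemma 3.** There is $\eta>0$ with the following property. If a nonempty compact convex set $K\subseteq\mathbb X$ satisfies

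$$
\operatorname{dist}(f_0(x,v),K)\le\eta\qquad\forall x\in K,\ \|v\|\le a,
$$

then $\mathbb B(s,\eta)\subseteq K$ for some $s\in Z$.

*Proof.* Otherwise, take counterexamples $K_j$ for $\eta=1/j$. A subsequence converges in the Hausdorff metric to a compact convex set $K$, which is invariant under $f_0(\cdot,v)$ for all $\|v\|\le a$. Brouwer's theorem gives $s\in K\cap Z$.

Feedback preserves controllability, so the linearization of $f_0$ at $(s,0)$ is controllable. The states reachable from $s$ in $n$ steps therefore contain a ball $\mathbb B(s,2\rho)$, and this ball lies in $K$. By convexity, $\mathbb B(s,\rho)\subseteq K_j$ for all large $j$ in the subsequence. This is a contradiction. ◇

The set $Z$ is semialgebraic over $\mathbb Q$, so its points with algebraic coordinates are dense in it. Choose a finite $\eta/4$-net $S\subseteq Z$ of such points. We call them *sites*.

**Lemma 4.** There is a Lipschitz feedback $\mu$, with $\|\mu-\mu_0\|\le a$ on $\mathbb X$ and $\mu=\mu_0$ on $S$, that has the following property. For every $C>0$ there are $H,\kappa_0>0$ such that, if $\kappa\ge\kappa_0$ and a continuous convex $M$ satisfies

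$$
M(x)+C\ge\min_{u\in\mathbb U}\max_{w\in\mathbb W}\ \kappa\|u-\mu(x)\|+M(f(x,u)+w)\qquad\forall x\in\mathbb X, \tag{7}
$$

then, for some site $s$,

$$
M(y)\ge M(y_0)-\frac{4H}{\eta}\|y-y_0\|\qquad\forall y_0\in\mathbb B(s,\eta/2),\ y\in\mathbb X. \tag{8}
$$

*Proof.* Let $\omega>0$ be a small constant, specified below. Choose a $1$-periodic piecewise affine curve $\psi$ with rational data and $\psi(0)=0$, whose range is an $\omega$-dense subset of $\mathbb B(0,a)$. Set

$$
\mu(x)=\mu_0(x)+\psi\Big(4|S|^2\omega^{-2}\min_{s\in S}\|x-s\|^2\Big).
$$

Every segment of length $\omega$ has a subsegment of length $\omega/|S|$ inside one Voronoi cell of $S$. On that subsegment, the argument of $\psi$ is a quadratic that varies by at least $1$. Thus, the values of $\mu-\mu_0$ on any segment of length $\omega$ are $\omega$-dense in $\mathbb B(0,a)$.

Normalize $\min M=M(z)=0$, and put $K=\{x\mid M(x)\le H\}$. For $x\in K$, a minimizing control in (7) lies within $(H+C)/\kappa$ of $\mu(x)$. Each of its successors $y$ satisfies $M(y)\le H+C$. Moving $y$ toward $z$ shows that $\operatorname{dist}(y,K)\le DC/H$. Taking first $H$ and then $\kappa_0$ large, we obtain

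$$
\operatorname{dist}(f(x,\mu(x))+w,K)\le\omega\qquad\forall x\in K,\ w\in\mathbb W. \tag{9}
$$

We claim that $\operatorname{diam}K\ge2\omega$. In Case A, this follows from (9) if $4\omega\le\operatorname{diam}\mathbb W$.

In Case B, take $4\omega<\chi$. We first show that every $x\in\mathbb X$ has a successor $y$ with

$$
M(y)\le\max\{M(x)-1,\ H/2\}. \tag{10}
$$

Let $u$ be a minimizer in (7). If $\|u-\mu(x)\|\ge a$, then $y=f(x,u)$ works, provided that $\kappa_0a\ge C+1$. Otherwise, $\mathbb B(u,a)\subseteq\mathbb U$. Since $B(x)$ is invertible, the point $y=(1-\vartheta)f(x,u)+\vartheta z$ is then a possible successor, for a constant $\vartheta\in(0,1)$ that depends only on the plant and $a$. It satisfies $M(y)\le(1-\vartheta)(M(x)+C)$. This implies (10) if $H/2\ge(C+1)/\vartheta+C$.

Suppose now that $\operatorname{diam}K<2\omega$, and pick $s\in K$. Along the transitions (10), the convex function $2D\max\{M-H/2,0\}$ decreases by at least $2D\ge L_s$ when $x\notin K$. When $x\in K$, it does not increase, and $L_s\le4\omega$ because $y\in K$. Hence $d_\infty(L_s)\le4\omega$. By (9), we also have $\|f(s,\mu(s))-s\|\le3\omega$. These two bounds contradict (6), which proves the claim.

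By the claim, every $x\in K$ is an endpoint of a segment of length $\omega$ in $K$. Given $\|v\|\le a$, this segment contains a point $x'$ with $\|\mu(x')-\mu_0(x')-v\|\le\omega$. Applying (9) at $x'$ with $w=0$ gives

$$
\operatorname{dist}(f_0(x,v),K)\le c_1\omega,
$$

where $c_1$ depends only on the Lipschitz constant of $f_0$. Take $\omega\le\eta/c_1$. Lemma 3 then shows that $0\le M\le H$ on $\mathbb B(s,3\eta/4)$ for some site $s$. The subgradients of $M$ on $\mathbb B(s,\eta/2)$ therefore have norm at most $4H/\eta$, which gives (8). ◇

### 3.2 Routing Along Trajectories

Fix an integer $k\ge3$, and let $b$ be a large odd integer. From now on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the plant and $k$. Set

$$
r=b^{-3},\qquad \ell=r(2b)^{-k},\qquad \sigma=b\ell^2. \tag{11}
$$

These are, respectively, the size of the construction, the spacing of its points, and the amplitude with which a CLF stores one bit.

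Let $\mathcal G\subset[0,\tfrac12)^n$ consist of the points whose coordinates have the form

$$
\sum_{j=1}^k t_j(2b)^{-j},\qquad t_j\in\{0,\dots,b-1\}.
$$

We call $t_j$ the digit of level $j$. If $j$ is the first level at which $y,\bar y\in\mathcal G$ differ in some coordinate, then

$$
\tfrac12(2b)^{-j}\le\|y-\bar y\|_\infty\le b(2b)^{-j}. \tag{12}
$$

Fix a site $s$, and put $v=\mu_0(s)$. After a linear feedback, a controllable pair is controllable from a single input (Heymann, 1968). The companion form therefore provides an invertible matrix $P$, a matrix $F$, and a vector $h$, all with algebraic entries, such that the substitution

$$
x=s+P\xi,\qquad u=v+F\xi+h\nu
$$

turns the linearized plant into the shift register $\xi^+=(\xi_2,\dots,\xi_n,\nu)$. In particular, $\partial_uf(s,v)h=Pe_n$. We embed $\mathcal G$ in the state space by

$$
\iota(y)=s+rP(o_0+y),\qquad o_0=(1,\dots,n)^\top.
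$$

**Lemma 5.** Let $\pi$ be a permutation of $\mathcal G$, and let $\hat\iota(y)=\iota(y)+O(r\ell)$. For large $b$, there are trajectories $p^+=f(p,u_p)$ of a common length $O(1)$, one from $\hat\iota(y)$ to $\hat\iota(\pi(y))$ for each $y\in\mathcal G$, such that:

1. All states and controls satisfy $p-s=O(r)$ and $u_p-v=O(r)$.
2. The intermediate states are at distance $\Omega(r)$ from $\hat\iota(\mathcal G)$.
3. The non-final states of all trajectories are distinct, with mutual distances $\Omega(\ell)$.
4. The map $p\mapsto u_p$ on these states is $O(b^2)$-Lipschitz.

Each trajectory depends on $\hat\iota$ only through its two endpoints.

*Proof.* We first recall the factorization behind Beneš networks. A permutation of a product $\{0,\dots,b-1\}\times Y$ defines a $b$-regular bipartite multigraph on two copies of $Y$, with one edge per element. Color its edges properly with $b$ colors. The permutation then factors into three steps: replace the first digit by the color, permute $Y$ within each color, and set the first digit to its target value. By recursion, $\pi$ is a product of $2nk-1$ permutations, each of which alters only one digit. This factorization is computable in polynomial time.

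Call a permutation of $\mathcal G$ *elementary* if it swaps two adjacent digits of one coordinate, or alters only the last digit of one coordinate. Conjugating by swaps, we write $\pi$ as a product of $T=O(1)$ elementary permutations. Each of them changes the first differing level of two points by at most one. By (12), it changes distances by a factor of at most $4b^2$.

Next, we realize each elementary permutation in $n$ time steps. In the coordinates above, the map that sends $(\xi,\nu_1,\dots,\nu_n)$ to the initial state and the state after $n$ steps has identity derivative at zero. By the inverse function theorem, the plant can be steered from any small $\xi$ to any small $\xi'$, with controls that depend smoothly on $(\xi,\xi')$. The state after $t$ steps is

$$
(\xi_{t+1},\dots,\xi_n,\xi'_1,\dots,\xi'_t)+\mathcal R_t(\xi,\xi'). \tag{13}
$$

For arguments of size $O(r)$, the remainder $\mathcal R_t$ is $O(r^2)$ and has Lipschitz constant $O(r)$.

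Put $o_j=(nj+1,\dots,nj+n)^\top$ for $j<T$, and $o_T=o_0$. Let $y^j$ be the image of $y$ under the first $j$ elementary permutations. Steer successively through the points $\xi=r(o_j+y^j)$, with the first and last point displaced as prescribed by $\hat\iota$. Statement 1 is immediate.

At time $i<nT$, the first coordinate of $\xi$ lies within $O(r^2)$ of $r[i+1,i+\tfrac32]$. States at different times $i<nT$ are therefore $\Omega(r)$ apart. This proves Statement 2, as well as Statements 3 and 4 for such pairs.

Finally, compare two trajectories at the same time. Let $\delta_-\le\delta_+$ be their two sup-norm distances at the ends of the current block of $n$ steps, before displacement. Then $\delta_-\ge\ell/2$ and $\delta_+\le4b^2\delta_-$. An elementary permutation alters only one coordinate, so the grid part of the leading term in (13) is a cyclic shift of either $y^j$ or $y^{j+1}$. The two states are thus at distance at least

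$$
\delta_--O(r\delta_+)-O(r\ell)\ge\delta_-/2.
$$

Their controls differ by $O(\delta_+)=O(b^2\delta_-)$. ◇

### 3.3 Encoding a Formula

We use two kinds of subsets of $\mathcal G$.

- The *ground* consists of the points whose level-one digits all vanish. Its convex hull is a cube. The corners of this cube belong to the ground, and so does its center, since $b$ is odd.
- A *cell* consists of five equally spaced points in direction $e_n$, indexed by $t=-2,\dots,2$. They agree in all digits except the last digit of coordinate $n$, which runs through $0,\dots,4$. The first digit of the first coordinate is at least $b/2$. Different cells must differ at some level $j<k$.

There is room for $\Omega(b^{n(k-1)})$ cells and ground points.

A *labeling* is a continuous real function $e$ on the ground cube and the cell segments. A *wire* from $p$ to $q$ with weight $\gamma$ holds with tolerance $\tau$ if

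$$
e(p)+\tau\ge e(q)+\gamma.
$$

A *free wire* ends at the center $q$ of a cell. For such a wire, $e(q)$ is replaced by the minimum of $e$ over the cell segment.

Given a formula $\Phi$, we install the following wires. Every use of the ground in items 2 and 3 takes a fresh ground point.

1. **Ground.** A cycle of wires of weight $0$ runs through the corners and the center of the cube.
2. **Variables.** Each variable has a cell, whose points $1$ and $-1$ represent the variable and its negation. Wires of weight $-2$ run from the ground to the points $\pm2$. A wire of weight $0$ runs from the point $0$ to the ground. A free wire of weight $2$ runs from the ground to the cell.
3. **Clauses.** Each clause has two cells. Its three literal occurrences are represented by the points $\pm1$ of the first cell and the point $1$ of the second. A wire of weight $0$ runs from the center of the first cell to the point $-1$ of the second. A wire of weight $-1/2$ runs from the center of the second cell to the ground.
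4. **Literals.** A chain of wires of weight $0$ runs from each literal through all its occurrences.

Every point has at most one incoming and one outgoing wire, so the wires extend to a permutation $\pi$ of $\mathcal G$. For a formula of size $N$, we can choose $b$ with $b^{n(k-1)}=O(N)$.

**Lemma 6.** There is a constant $\tau_0>0$ for which the following statements hold.

1. If $\Phi$ is satisfiable, some labeling with $|e|\le2$ vanishes on the cube, is affine on each segment, and satisfies all wires with tolerance $0$.
2. If some labeling is convex on the cube and on each segment and satisfies all wires with tolerance $\tau_0$, then $\Phi$ is satisfiable.

*Proof.* For Statement 1, set $e(t)=\pm t$ on each variable cell, so that the true literal has value $1$. Copy the values along the chains. Interpolate affinely on the first cell of each clause, copy its center value to the second cell, and interpolate there as well. If the three literals have values $l_1,l_2,l_3\in\{\pm1\}$, the second center has value $(l_1+l_2)/4+l_3/2$. This is at least $-1/2$ when one literal is true. The other wires hold by construction.

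For Statement 2, normalize $e$ to vanish at the center of the cube. The cycle gives $e\le O(\tau_0)$ at the corners, and hence on the cube. Reflection in the center and convexity give $e\ge-O(\tau_0)$ on the cube. Thus, for some $\tau=O(\tau_0)$, every variable cell satisfies

$$
e(\pm2)\le2+\tau,\qquad e(0)\ge-\tau,\qquad e(t_*)\le-2+\tau
$$

for some $t_*\in[-2,2]$. By symmetry, suppose that $t_*\le0$. If $t_*\ge-1$, convexity on $[t_*,2]$ gives $e(0)\le\tau-2/3$, which is impossible for $\tau<1/3$. Hence $t_*<-1$. The inequality $e(t)\le t+\tau$ holds at $t_*$ and at $2$, so $e(-1)\le-1+\tau$.

Each variable therefore has a literal of value at most $-1+\tau$. Declare one such literal false. Since the chains have bounded length, its occurrences have values at most $-1+O(\tau_0)$. If all literals of a clause were false, two applications of convexity would give the same bound at the center of its second cell. The wire to the ground bounds that value below by $-1/2-O(\tau_0)$. For small $\tau_0$, this is a contradiction. ◇

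### 3.4 Construction of the Stage Cost

Lemma 4 does not specify which site satisfies (8). We therefore place a copy of the wires at every site, using Lemma 5.

First, take $\hat\iota=\iota$ and route the free wires. Let $p$ be the last state before the end of a free wire, and put

$$
\zeta_p=\ell\,\partial_uf(p,u_p)h=\ell Pe_n+O(r\ell).
$$

Move the five points of the target cell to $p^++t\zeta_p$, $t=-2,\dots,2$. This aligns the cell with the direction in which the control acts. It displaces points by $O(r\ell)$ and leaves the endpoints of all free wires unchanged. Now route the remaining wires with these displacements.

The *nodes* are the embedded ground points, the embedded cell points, and the intermediate states of all wires. A node $p$ is *active* if a step of a wire starts there. It then has a unique control $u_p$ and successor $p^+$. Let $\gamma_p$ be the weight of the wire if $p$ is its first node, and $0$ otherwise. Let $I_p=[-2,2]$ for the last step of a free wire. For all other steps, let $I_p=\{0\}$ and $\zeta_p=0$. Taylor's theorem gives

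$$
f(p,u_p+t\ell h)=p^++t\zeta_p+O(\ell^2)\qquad\forall t\in I_p, \tag{14}
$$

where $h$ belongs to the site of $p$.

Partition the nodes into *groups*. Each ground is a group, each cell is a group, and each intermediate state is a group by itself. Let $z_G$ be the center of a group $G$. A ground has diameter $O(r/b)$ and is $\Omega(r)$ away from all other groups. A cell has diameter $O(\ell)$ and is $\Omega(b\ell)$ away from all other groups. Together with Lemma 5, this gives

$$
\|p-z_{G'}\|\ge\max\{2\|p-z_G\|,\ \Omega(\ell)\}\qquad\forall p\in G,\ G'\ne G. \tag{15}
$$

For a group $G$ at the site $s$, define the affine function

$$
A_G(x)=\lambda^\top x+\Gamma\big(\|x\|^2-\|x-s\|^2\big)+\frac{\|x-s\|^2-\|x-z_G\|^2}{r}.
$$

Since $z_G-s=O(r)$, the last term has slope $O(1)$ and is $O(1)$ on $\mathbb X$. For a sufficiently large constant $\Gamma$, every $p\in G$ and $G'\neq G$ therefore satisfy

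$$
A_G(p)-A_{G'}(p)\ \ge\
\begin{cases}
\|p-z_{G'}\|^2/(2r)&\text{if }G'\text{ is at the same site},\\
1&\text{otherwise}.
\end{cases} \tag{16}
$$

In particular, $V=\max_GA_G$ is affine on the convex hull of each group.

Let $R_0$ be a constant that exceeds all $\|\nabla A_G-\lambda\|$ by at least $1$. Since $0$ is a vertex of the polytope $\mathbb W$, we can fix $\lambda$ such that

$$
\lambda^\top w\le-R_0\|w\|\qquad\forall w\in\mathbb W. \tag{17}
$$

Fix rational constants $R_1\ge R_0+\|\lambda\|$ and $C_0\ge R_1D+1$. Apply Lemma 4 with $C=C_0+1$, and fix $\kappa\ge\max\{\kappa_0,4H\Lambda/\eta\}$. None of these constants depends on $b$ or $\Phi$.

For each active node $p$, define

$$
Q_p(u)=\min_{t\in I_p}\Big\{V(p)-V(p^++t\zeta_p)+\sigma\gamma_p+\kappa\|u-u_p-t\ell h\|\Big\}.
$$

This function is $\kappa$-Lipschitz. It is convex because $V$ is affine on each cell. The stage cost is

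$$
L(x,u)=\max\Big\{\kappa\|u-\mu(x)\|-C_0,\ \ \max_{p\text{ active}}\big[Q_p(u)-b^3\|x-p\|\big]\Big\}. \tag{18}
$$

For large $b$, the function $L/b^3$ is convex in $u$ and $1$-Lipschitz in each argument.

**Lemma 7.** For large $b$, the cost (18) has the following properties.

1. If $\Phi$ is satisfiable, (2) has an $R_1$-Lipschitz convex solution with $d=O(\ell^2)$.
2. If $\Phi$ is unsatisfiable, $d_\infty(L)\ge c\sigma$ for a constant $c>0$.

*Proof.* For Statement 1, take the labeling $e$ from Lemma 6. Give each intermediate node the value at the end of its wire, or $-2$ if the wire is free. Extend the values on each group $G$ to an affine function $E_G$ of slope $O(1/\ell)$, and set

$$
M=\max_G\,(A_G+\sigma E_G).
$$

For $p\in G$ and $G'\ne G$, (11) and (15) give

$$
\sigma|E_G(p)-E_{G'}(p)|=O(b\ell\|p-z_{G'}\|).
$$

This is smaller than the gap in (16), because $1/r=b^3$ and $b\ell\to0$. Hence $M=V+\sigma e$ at all nodes. Moreover, $M-\lambda^\top x$ is $R_0$-Lipschitz. Thus $M$ is $R_1$-Lipschitz, and (17) shows that $w=0$ is a worst disturbance for every control whose successors lie in $\mathbb X$.

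Since all wires hold, each active $p$ has some $t\in I_p$ with $e(p)\ge\gamma_p+e(p^++t\zeta_p)$. On the last step of a free wire, we take the endpoint $t=\pm2$ with value $-2$. By (14), the control $\hat u(p)=u_p+t\ell h$ satisfies

$$
Q_p(\hat u(p))+M(f(p,\hat u(p)))-M(p)\le O(\ell^2). \tag{19}
$$

By Lemma 5, the difference $\hat u-\mu$ is $O(r)$ and $O(b^2)$-Lipschitz on the active nodes. Coordinatewise Lipschitz extension and truncation preserve both bounds on all of $\mathbb X$. For large $b$, the resulting feedback $\hat u$ is within $3a$ of $\mu_0$ and is therefore admissible.

We now check each term of (18) with $u=\hat u(x)$. For the first term,

$$
\kappa\|\hat u(x)-\mu(x)\|-C_0+M(f(x,\hat u(x)))-M(x)\le O(r)-1\le0.
$$

For each active $p$, the function $x\mapsto Q_p(\hat u(x))+M(f(x,\hat u(x)))-M(x)$ is $O(b^2)$-Lipschitz. By (19), it is at most $O(\ell^2)+b^3\|x-p\|$. This proves (2).

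For Statement 2, let $(M,d)$ satisfy (2). Increasing $d$ if necessary, we assume that $d\ge0$. There is nothing to prove if $d>1$. Otherwise, the first term of (18) implies (7), so (8) holds at some site. Consider the copy of the wires at that site. For large $b$, it lies in $\mathbb B(s,\eta/2)$.

At an active node $p$, inequality (2) with $w=0$ gives a control $u$ with

$$
M(p)+d\ge Q_p(u)+M(f(p,u)).
$$

Let $t$ attain the minimum in $Q_p(u)$. By (8), (14), and the choice of $\kappa$,

$$
M(f(p,u))\ge M(p^++t\zeta_p)-\kappa\|u-u_p-t\ell h\|-O(\ell^2).
$$

The penalty terms cancel. Hence $e=(M-V)/\sigma$ satisfies

$$
e(p)+d/\sigma+O(1/b)\ \ge\ \gamma_p+\min_{t\in I_p}e(p^++t\zeta_p).
$$

Summing over the $O(1)$ steps of a wire shows that every wire holds with tolerance $O(d/\sigma+1/b)$. The function $e$ is convex on the ground cube and on each cell, because $V$ is affine there. If $\Phi$ is unsatisfiable, Lemma 6 forces this tolerance to exceed $\tau_0$. For large $b$, it follows that $d\ge c\sigma$. ◇

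### 3.5 Complexity of CLF Design

**Theorem 1.** Fix any plant (1) that satisfies Assumptions 1 and 2 and has $\mathbb W\ne\{0\}$. Let $R\ge1$ be rational or $\infty$.

1. $\mathrm{Drift}_R$ is NP-hard.
2. Under ETH, there is no $\delta\in(0,n/2)$ for which $\mathrm{Drift}_R$ can be solved in time $\exp(O(\epsilon^{-n/2+\delta}))$ times a polynomial in the input size.
3. If $R<\infty$, it can be solved in time $\exp(O(\epsilon^{-n/2}\log(1/\epsilon)))$ times a polynomial in the input size.

*Proof.* Given $\Phi$, construct (18) and put $\epsilon=b^{-2k-9}$. By (11), $\ell^2/b^3=4^{-k}\epsilon$. Dividing the certificate in Lemma 7 by $b^3$ makes it $1$-Lipschitz. Since $d_\infty\le d_R\le d_1$, we obtain

$$
d_R(L/b^3)\le O(\epsilon)\ \text{ if }\Phi\text{ is satisfiable},\qquad d_R(L/b^3)\ge\Omega(b\epsilon)\ \text{ otherwise}.
$$

The construction uses finitely many rational or algebraic constants, which are built into the reduction. There are polynomially many nodes. They can be computed to any inverse-polynomial accuracy in polynomial time, using edge colorings and Newton's method for the local inverse in Lemma 5. The cost depends on these data with a polynomial Lipschitz constant. We can thus compute an $\epsilon$-approximation of $L/b^3$ of the form (4) in polynomial time. By (3), comparing the answer to $\mathrm{Drift}_R$ with $\sqrt b\,\epsilon$ decides $\Phi$, once $b$ exceeds a fixed threshold. This proves Statement 1.

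Given $\delta$, choose $k$ such that $(2k+9)(n/2-\delta)<n(k-1)$. Since $b^{n(k-1)}=O(N)$, we have $\epsilon^{-n/2+\delta}=o(N)$. An algorithm as in Statement 2 would then decide $\Phi$ in time $2^{o(N)}$. Statement 3 is Lemma 1. ◇

**Remark 1.** The lower bounds apply to every method that guarantees an $\epsilon$-optimal drift, whatever template, parameterization, or solver it uses. They also hold if the domain of $M$ is optimized, as Villanueva et al. (2025) allow. Indeed, in Case A, the proofs of Lemma 4 and of Statement 2 of Lemma 7 apply to every proper lower semi-continuous convex $M$ with domain in $\mathbb X$.

**Remark 2.** The difficulty of these instances comes from requiring $M$ to be convex. Take any truth assignment, build the labeling as in Lemma 6, and raise the value at the center of each second clause cell to $1$. All wires then hold. With piecewise affine functions $E_G$ of slope $O(1/\ell)$, the first part of the proof of Lemma 7 gives an explicit Lipschitz, generally nonconvex, solution of (2) with drift $O(\ell^2)$. This works whether or not $\Phi$ is satisfiable.

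**Theorem 2.** Fix any plant (1) that satisfies Assumptions 1 and 3.

1. If the equilibrium property holds, then $d_\infty(L)=\min_{s\in\Sigma}L(s,v(s))$ for every continuous cost that is convex in $u$.
2. If it fails, then all three statements of Theorem 1 hold.

*Proof.* Statement 1 is Lemma 2. Statement 2 is Case B, for which Lemma 7, and hence the proof of Theorem 1, applies unchanged. ◇

In the first case, $O(\epsilon^{-n})$ evaluations of a $1$-Lipschitz cost, at points that depend only on the plant and $\epsilon$, determine $d_\infty(L)$ to accuracy $\epsilon$. In the second case, curvature of the plant can replace nonconvexity of the cost. The argument uses a linear rotation of the cost, as in Diehl et al. (2011).

**Corollary 1.** In the second case of Theorem 2, suppose that $B$ is constant and that $q^\top g$ is strongly convex on $\mathbb X$ for some $q\in\mathbb R^n$. Then computing $d_\infty(L)$ to accuracy $\epsilon$, with $1/\epsilon$ in unary, is NP-hard for jointly convex, piecewise affine, $1$-Lipschitz costs.

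*Proof.* After perturbing and scaling $q$, we may assume that it is rational and that $q^\top g(x)-\|x\|^2$ is convex. Given a cost of the form (4), put

$$
\tilde L(x,u)=\max_{y\in\mathbb X}\big\{L(y,u)-\|x-y\|^2/\epsilon\big\},\qquad
L'=\tilde L+q^\top(f(x,u)-x)/\epsilon.
$$

We have $L\le\tilde L\le L+\epsilon/4$. The function $\tilde L+\|x\|^2/\epsilon$ is a maximum of jointly convex functions, so $L'$ is jointly convex. The substitution $M'=M-q^\top x/\epsilon$ in (2) shows that $d_\infty(L')=d_\infty(\tilde L)$.

Finally, $L'$ is $O(1/\epsilon)$-Lipschitz. In polynomial time, it can therefore be approximated within $\epsilon$ by a maximum of affine functions and rescaled to be $1$-Lipschitz. The required accuracy becomes a constant multiple of $\epsilon^2$, so the reduction remains polynomial. ◇

## 4. Case Studies

The first example has an exact threshold between the two cases of Theorem 2. Consider the bistable plant

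$$
x^+=x+\tfrac1{12}(x-x^3+u),\qquad\mathbb X=[-2,2],\quad\mathbb U=[-\rho,\rho],
$$

with rational $\rho>0$. The right side is increasing in $x$, and $u=0$ is strictly admissible.

- If $\rho<2/(3\sqrt3)$, no input lets the state leave either of the regions $\pm x\ge1/\sqrt3$. Every $s$ is at a positive distance from one of them. Summing (2) along a trajectory in that region gives $d_\infty(L_s)>0$. Thus $\Sigma=\emptyset$, and the design problem is NP-hard.
- If $\rho>2/(3\sqrt3)$, the steady states form an interval. For $s$ in its interior, the control can move any state toward $s$ without overshoot, either by a fixed amount or onto $s$. A multiple of $|x-s|$ therefore certifies $s\in\Sigma$. Since $\Sigma$ is closed, it contains all steady states. Brouwer's theorem gives the equilibrium property, and (5) holds.

The second example is the controlled logistic map

$$
x^+=1-x^2+u,\qquad\mathbb X=[-0.5,1.2],\quad\mathbb U=[-0.01,0.01].
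$$

Again, $u=0$ is strictly admissible. Every trajectory from $0$ alternates between $[-0.1,0.1]$ and $[0.97,1.01]$. Along it, $L_s\ge|x^+-x|\ge0.87$ for every $s$, so $\Sigma=\emptyset$. By Corollary 1, optimizing a convex CLF for this single scalar plant is NP-hard even for convex stage costs.

The third example is the Euler discretization of a forced Van der Pol oscillator,

$$
x_1^+=x_1+\tau x_2+w_1,\qquad x_2^+=x_2+\tau\big((1-x_1^2)x_2-x_1+u\big)+w_2,
$$

with rational $\tau>0$ and $\mathbb U=[-1,1]$. Its linearization is controllable everywhere. Let $\mathbb X$ be a sufficiently small rational polytope that is contractive for the stabilized linearization at the origin. Then Assumption 1 holds for every sufficiently small disturbance box. For any such box with more than one point and any finite $R$, Theorem 1 shows that the complexity of $\mathrm{Drift}_R$ under ETH is $\exp(\epsilon^{-1+o(1)})$.

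## 5. Conclusion

For each polynomial plant with polytopic data, a strictly admissible feedback, controllable steady states, and a nontrivial additive disturbance, optimizing the drift of a convex CLF is NP-hard. With a prescribed Lipschitz bound on the certificate, its complexity under ETH is $\exp(\epsilon^{-n/2+o(1)})$. For undisturbed, fully actuated, control-affine plants, the equilibrium property separates a steady-state formula from the same lower bounds.

These are worst-case statements over the stage cost, and they do not prevent local methods from finding useful certificates. Two classifications remain open: underactuated plants without disturbances, and jointly convex costs beyond the setting of Corollary 1.

## References

Ahmadi, A.A., Majumdar, A., and Tedrake, R. (2013). Complexity of ten decision problems in continuous time dynamical systems. *American Control Conference*. arXiv:1210.7420.

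Arkin, E.M., Dieckmann, C., Knauer, C., Mitchell, J.S.B., Polishchuk, V., Schlipf, L., and Yang, S. (2014). Convex transversals. *Computational Geometry*, 47, 224–239.

Artstein, Z. (1983). Stabilization with relaxed controls. *Nonlinear Analysis*, 7, 1163–1173.

Badalamenti, F., Borja-Conde, J.A., Fele, F., Alamo, T., and Limon, D. (2026). Configuration-constrained tube MPC for difference-of-convex nonlinear systems. arXiv:2609.07809.

Beneš, V.E. (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

Blondel, V.D. and Tsitsiklis, J.N. (2000). A survey of computational complexity results in systems and control. *Automatica*, 36, 1249–1274.

Diehl, M., Amrit, R., and Rawlings, J.B. (2011). A Lyapunov function for economic optimizing model predictive control. *IEEE Transactions on Automatic Control*, 56, 703–707.

Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 227–236.

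Heymann, M. (1968). Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Transactions on Automatic Control*, 13, 748–749.

Houska, B., Müller, M.A., and Villanueva, M.E. (2025). Control Lyapunov function design via configuration-constrained polyhedral computing. arXiv:2503.16076.

Houska, B., Müller, M.A., and Villanueva, M.E. (2026). On universal Minkowski classes of polytopes: Theory and applications. arXiv:2610.41966.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 512–530.

Polishchuk, A. and Spielman, D.A. (1994). Nearly-linear size holographic proofs. *ACM Symposium on Theory of Computing*, 194–203.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13, 255–299.

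Rungger, M., Reissig, G., and Zamani, M. (2016). Symbolic synthesis with average performance guarantees. *IEEE Conference on Decision and Control*, 7404–7410.

Schlipf, L. (2012). Notes on convex transversals. arXiv:1211.5107.

Tovey, C.A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8, 85–89.

Villanueva, M.E. and Houska, B. (2026). Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773.

Villanueva, M.E., Oravec, J., Paulen, R., and Houska, B. (2025). Feedback synthesis for nonlinear systems via convex control Lyapunov functions. arXiv:2512.11256.

Zwick, U. and Paterson, M. (1996). The complexity of mean payoff games on graphs. *Theoretical Computer Science*, 158, 343–359.
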